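\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Relative belief inferences from invariance and the sure-thing principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous parameter of dimension at least two, relative belief
inferences are shown to be the only Bayesian inferences that are invariant
under reparameterizations and obey Savage's sure-thing principle, apart from
the method that concludes nothing and the one that reverses every conclusion.
No loss function, measure of evidence or continuity of the method is assumed.
Axioms of the same kind yield the principle of evidence and force nuisance
parameters to be integrated out. It follows that no informative method can
eliminate nuisance parameters subject to these axioms without using a prior.
\end{abstract}

\section{Introduction}

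Suppose that data $x$ arise from a model $\{f(\cdot\,|\,\theta):\theta\in
\Theta\}$, that $\theta$ has a proper prior $\Pi$, and that inferences are
wanted about $\psi=\Psi(\theta)$. Write $\pi_{\Psi}$ and $\pi_{\Psi}
(\cdot\,|\,x)$ for the prior and posterior densities of $\psi$. Write
$m(x\,|\,\psi)$ for the likelihood averaged over the conditional prior of
$\theta$ given $\psi$, and $m(x)$ for its average over the whole prior.
Relative belief inferences, see Evans (2015), order the values of $\psi$ by
\[
RB_{\Psi}(\psi\,|\,x)=\frac{\pi_{\Psi}(\psi\,|\,x)}{\pi_{\Psi}(\psi)}
=\frac{m(x\,|\,\psi)}{m(x)}.
\]
The estimate $\psi_{RB}(x)$ maximizes this ratio and the credible regions are
its upper level sets. The \textit{principle of evidence} declares evidence for
or against $\psi$ according as the ratio is above or below 1.

Evans and Jang (2024) show that the estimate and the regions come from Bayes
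rules, or limits of these, for losses built from the prior. They value this
link because decision theory rests on axioms, and they prefer relative belief
to other Bayesian methods because it is invariant and measures evidence. They
also argue that the search for a definition of statistical evidence,
associated with Birnbaum (1962), has failed without a prior and succeeds with
one. Their theorems, however, do not single out relative belief. The posterior
mode (MAP) is also a limit of Bayes rules, the principle of evidence has to be
postulated, and other measures of evidence satisfy it.

The question taken up here is whether relative belief is forced. Two demands
are made of a method that turns a prior and a posterior into inferences. The
first is invariance under smooth reparameterizations. The second is the
sure-thing principle of Savage (1954): a conclusion that would be drawn from
$x_{1}$, and also from $x_{2}$, is to be drawn on learning that one of the two
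occurred. Neither demand mentions evidence. For smooth problems on a connected
parameter space of dimension at least two, the following are proved, in each
case up to a vacuous method and a reversal of sign.

\begin{enumerate}
\item The only estimates are relative belief estimates, however many modes the
likelihood has (Theorem 1 and Corollary 2).

\item The only ordering of the parameter values is the relative belief
ordering. This determines the credible regions and the strength of the
evidence (Theorem 5).

\item The only rule for declaring evidence for or against a value, among those
that are silent on uninformative data, is the principle of evidence (Theorem 6).

\item Nuisance parameters, if there are at least two, must be integrated out
against the prior (Theorem 7). Without a prior only the vacuous method remains
(Corollary 8).
\end{enumerate}

\noindent The method is not assumed to be continuous or measurable, and its
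comparison of two values may depend on the whole posterior. The main work is
in excluding such global dependence. This is done by showing that a finite
average of smooth rearrangements of a likelihood can be made exactly symmetric
(Lemma A3).

Earlier justifications of the ratio assume more about the answer. Milne (1996)
and Crupi, Chater and Tentori (2013) characterize it among measures that are
functions of a few probabilities attached to the hypothesis. Evans, Guttman
and Swartz (2006) obtain the regions by minimizing prior content, and Evans
and Zheng (2026) obtain the likelihood ordering from the principle of
evidence. Birnbaum's theorem says that inferences should depend on the
likelihood function but not how. The further step to the \textit{law of
likelihood}, that larger likelihood means better support, is a postulate in
Hacking (1965) and Royall (1997), whereas here it is a conclusion. The
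invariant Bayesian methods of Robert (1996), Bernardo (2005), Jermyn (2005),
Druilhet and Marin (2007) and Brand (2018) use features of the sampling model,
such as the Fisher information, that the prior and posterior do not determine.

Each axiom has its own history. The forms of the sure-thing principle used
here correspond to the consistency axiom of Young (1975), the convexity axiom
of Gilboa and Schmeidler (2003) and the convex level sets discussed in
Gneiting (2011). Young's derivation of scoring rules from consistency and
symmetry among finitely many candidates is the closest model for the present
results. Bauer, Bruveris and Michor (2016) use invariance under
diffeomorphisms, also in dimension at least two, to characterize the
Fisher--Rao metric. Tr\'{e}sor, van de Laar and de Vries (2026) use invariance
under reformulation to characterize rules for updating beliefs, which is the
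step preceding the one studied here.

Section 2 states the axioms. Section 3 treats estimation, Section 4 treats
credible regions and hypothesis assessment, and Section 5 treats marginal
parameters. Short proofs follow their statements and the others are in the
Appendix.

\section{Axioms for Bayesian inference}

Throughout, $\Xi=\Psi(\Theta)$ is a connected open subset of $\mathbb{R}^{k}$
with $k\geq2$, the density $\pi_{\Psi}$ is positive and smooth, and smooth
means infinitely differentiable. Until Section 5, inferences about $\psi$ are
based on its marginal prior and posterior.

\subsection{Orderings and estimates}

Fix the prior $\Pi_{\Psi}$ and let $\mathcal{R}$ be the set of bounded smooth
functions $r\geq0$ on $\Xi$ with $\int r\,d\Pi_{\Psi}=1$. Each $r\in
\mathcal{R}$ equals $RB_{\Psi}(\cdot\,|\,x)$ for some experiment and outcome,
for instance a success in a Bernoulli trial with success probability
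$r(\psi)/\sup r$. As $r$ and the posterior density $r\pi_{\Psi}$ determine
each other, $r$ serves simply as a label for the posterior.

An \textit{ordering method} assigns to each $r\in\mathcal{R}$ a complete and
transitive relation $\succeq_{r}$ on $\Xi$. Here $a\succeq_{r}b$ means that
$a$ is at least as good a candidate for the true value as $b$. Strict
preference is written $a\succ_{r}b$ and a tie is written $a\sim_{r}b$.
Ordering by posterior density, by posterior expected loss and by relative
belief ratio are examples. The method may depend on the prior in any way. It
sees the model and data only through the posterior, which is the likelihood
principle.

An \textit{estimator} assigns to each $r$ a set $\delta(r)\subset\Xi$ of
estimates. This may be empty, so a point estimator need only be defined for
some posteriors. An estimator gives an ordering method with two levels, in
which $a\succ_{r}b$ when $a\in\delta(r)$ and $b\notin\delta(r)$.

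\subsection{Invariance}

A method is invariant if applying it to a reparameterized prior and posterior
gives the reparameterized inferences. Only a special case will be needed. Let
$G$ be the group of diffeomorphisms of $\Xi$ that preserve $\Pi_{\Psi}$ and
equal the identity outside a compact set. For $T\in G$ the parameter
$T^{-1}\psi$ has the same prior as $\psi$ and has relative belief ratio
$r\circ T$. So invariance implies the following.

\begin{quote}
(I) For all $T\in G$, $a\succeq_{r\circ T}b$ if and only if $Ta\succeq_{r}Tb$.
\end{quote}

\noindent For an estimator the corresponding requirement is $\delta(r\circ
T)=T^{-1}\delta(r)$.

\subsection{The sure-thing principle}

Let $x_{1},x_{2},\ldots$ be outcomes of one experiment, with positive prior
predictive probabilities and relative belief ratios $r_{1},r_{2},\ldots$. On
learning only that one of them occurred, the relative belief ratio is the
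\textit{mixture}
\begin{equation}
r=\sum_{i}t_{i}r_{i},\qquad t_{i}>0,\quad\sum_{i}t_{i}=1, \label{mix}
\end{equation}
with $t_{i}$ proportional to $m(x_{i})$. Every identity (\ref{mix}) among
members of $\mathcal{R}$ arises in this way: give $x_{i}$ the probability
$t_{i}r_{i}(\psi)/\sup r$ and put what is left on one further outcome. The
sure-thing principle has a weak form and a full form.

\begin{quote}
(S) If $a\succ_{r_{1}}b$ and $a\succ_{r_{2}}b$, then $a\succ_{r}b$ for every
mixture $r$ of $r_{1}$ and $r_{2}$.\smallskip

(S$^{\ast}$) If $r\in\mathcal{R}$ is a finite or countable mixture (\ref{mix})
and $a\succeq_{r_{i}}b$ for all $i$, then $a\succeq_{r}b$. If also
$a\succ_{r_{i}}b$ for some $i$, then $a\succ_{r}b$.
\end{quote}

By a \textit{loss} we mean a real function $L(\psi,a)$, possibly depending on
the prior, that is $\Pi_{\Psi}$-integrable in $\psi$ for each $a$. The
posterior risk $\int L(\psi,a)r(\psi)\,\Pi_{\Psi}(d\psi)$ is linear in $r$, so
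ordering by posterior risk satisfies (S$^{\ast}$) for every loss. The MAP
ordering satisfies it too. The relative belief ordering, in which
$a\succeq_{r}b$ means $r(a)\geq r(b)$, satisfies both (S$^{\ast}$) and (I).

\section{Estimation}

The main result says that the weak form of the principle already ties every
strict preference to the relative belief ratio.\smallskip

\noindent\textbf{Theorem 1}. Suppose that an ordering method satisfies (I) and
(S). Then there is a sign $s\in\{-1,1\}$ such that, for all $r\in\mathcal{R}$
and $a,b\in\Xi$,
\[
a\succ_{r}b\quad\text{implies}\quad s\,r(a)\geq s\,r(b).
\]
The inequality is strict unless $\nabla r(a)=\nabla r(b)=0$.\smallskip

The idea of the proof is as follows. A method that sometimes prefers the
larger ratio and sometimes the smaller must, by (S), strictly prefer $a$ to
$b$ in some problem with $r(a)=r(b)$. This preference survives
reparameterizing and mixing. Finitely many such steps are shown to lead to a
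problem with a symmetry that exchanges the two values, and there (I) forbids a
strict preference. Since no continuity is assumed, the symmetry has to be
exact.\smallskip

\noindent\textbf{Corollary 2}. Let $\delta$ be an invariant estimator. Suppose
that $\delta(r)=\delta(r_{1})\cap\delta(r_{2})$ whenever $r$ is a mixture of
$r_{1}$ and $r_{2}$ and this intersection is nonempty. Then either
$\delta(r)\subset\arg\max r$ for all $r$ with $\delta(r)\neq\Xi$, or
$\delta(r)\subset\arg\min r$ for all such $r$.

\noindent Proof: The two-level ordering satisfies (I) and (S), so Theorem 1
supplies a sign $s$. Suppose that $a\in\delta(r)$, $c\notin\delta(r)$ and
$s\,r(b)>s\,r(a)$. By Lemma A1 there is $T\in G$ with $Ta=a$ and $Tb=c$. Then
$\delta(r\circ T)$ contains $a$ but not $b$, and so the same is true of
$\delta(r^{\prime})$ for $r^{\prime}=tr+(1-t)\,r\circ T$ with $0<t<1$. For $t$
near 1 we have $s\,r^{\prime}(b)>s\,r^{\prime}(a)$, which contradicts Theorem
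1. $\blacksquare$\smallskip

For a point estimator the hypothesis only says that, if $a$ is the estimate
after $x_{1}$ and after $x_{2}$, then it is the estimate after their union.
The second alternative is excluded as soon as a point estimate is produced for
a single positive likelihood with infimum 0, such as a normal likelihood on
$\mathbb{R}^{k}$. In that case the estimator is a relative belief estimator
wherever it is defined.

In the continuous case Evans and Jang (2024) reach $\psi_{RB}$ through a
sequence of losses. The next result shows that no single loss could serve for
all experiments. It is related to the theorem of Heinrich (2014) that the mode
does not minimize any expected loss.\smallskip

\noindent\textbf{Theorem 3}. Let $\delta(r)$ be the set of minimizers of the
posterior risk for some loss. If $\delta$ is invariant, then each $\delta(r)$
is either empty or all of $\Xi$.

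\noindent Proof: Let $a\in\delta(r)$ and $b\in\Xi$. A polygonal path from $a$
to $b$ has a connected open neighborhood $O_{n}$ of prior probability less
than $1/n$. By Lemma A1 there is $T_{n}\in G$, equal to the identity outside
$O_{n}$, with $T_{n}b=a$. Thus $b\in\delta(r\circ T_{n})$. The functions
$r\circ T_{n}$ are uniformly bounded and equal $r$ outside $O_{n}$, so the
posterior risk of each value under $r\circ T_{n}$ converges to its risk under
$r$. Hence $b\in\delta(r)$. $\blacksquare$\smallskip

\noindent A limit is therefore unavoidable, and the proof of Theorem 1
identifies it.\smallskip

\noindent\textbf{Corollary 4}. Suppose that an ordering method satisfies (I).
Suppose there are losses $L_{1},L_{2},\ldots$ such that, whenever $a\succ
_{r}b$, the posterior risk of $a$ under $L_{n}$ is less than that of $b$ for
all large $n$. Then the conclusion of Theorem 1 holds.\smallskip

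\noindent The relative belief ordering is such a limit. For the discretized
losses of Evans and Jang (2024), with cubes of side $\lambda$ and truncation
level $\eta=\lambda^{k+1}$, the risk of $b$ minus the risk of $a$ tends to
$r(a)-r(b)$ as $\lambda\rightarrow0$. So Corollary 4 is a converse to their
construction, with convergence understood as convergence of the risk
comparisons.\smallskip

\noindent\textbf{Example 1.} \textit{The role of each hypothesis}

The MAP estimator satisfies the sure-thing principle but is not invariant.
Next, consider taking the connected component of $\{r>1\}$ with the largest
posterior probability and maximizing $r$ there, when both choices are unique.
This estimator is invariant, always has evidence in its favor, and ignores a
tall isolated spike of small posterior probability. By Corollary 2 it must
violate the sure-thing principle. Finally, when $k=1$ the posterior median
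satisfies both axioms, and when the parameter is discrete MAP satisfies the
sure-thing principle and is invariant under relabeling. $\blacksquare$

\section{Credible regions and hypothesis assessment}

An ordering method gives the credible regions $\{\psi:\psi\succeq_{r}a\}$. It
assesses $H_{0}:\Psi(\theta)=\psi_{0}$ through the posterior probability of
$\{\psi:\psi_{0}\succeq_{r}\psi\}$. Theorem 1 leaves room for ties between
values with different ratios, as it must in order to cover estimators. The
full principle removes this freedom, and finite mixtures suffice for
this.\smallskip

\noindent\textbf{Theorem 5}. An ordering method satisfies (I) and (S$^{\ast}$)
if and only if there is $s\in\{-1,0,1\}$ such that, for all $r,a$ and $b$,
\[
a\succeq_{r}b\quad\text{if and only if}\quad s\,r(a)\geq s\,r(b).
\]

\noindent Proof: These three methods clearly satisfy the axioms. For the
converse, take $s$ from Theorem 1 and let $a\neq b$. We first show that
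$r(a)=r(b)$ implies $a\sim_{r}b$. Suppose instead that $a\succ_{r}b$, so that
$\nabla r(b)=0$. Choose $r^{\prime}\in\mathcal{R}$ with $r^{\prime
}(a)=r^{\prime}(b)$ and $\nabla r^{\prime}(b)\neq0$. Theorem 1 gives
$a\sim_{r^{\prime}}b$, so by (S$^{\ast}$) $a$ is strictly preferred to $b$
under $(r+r^{\prime})/2$. This function has equal values at $a$ and $b$ and a
nonzero gradient at $b$, contrary to Theorem 1.

If there are no strict preferences, the result holds with $s=0$. Otherwise (I)
and Lemma A1 give, for any $a\neq b$, an $r_{0}$ with $a\succ_{r_{0}}b$, and
then $s\,r_{0}(a)>s\,r_{0}(b)$. Let $s\,r(a)<s\,r(b)$. Some mixture of $r$ and
$r_{0}$ takes equal values at $a$ and $b$ and so ties them. By (S$^{\ast}$)
this is impossible if $a\succeq_{r}b$. Hence $b\succ_{r}a$. $\blacksquare
$\smallskip

The case $s=0$ concludes nothing, and $s=-1$ ranks highest the values under
which the data are impossible. In the remaining case the credible regions are
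the relative belief regions, and $H_{0}$ is assessed by the strength
$\Pi_{\Psi}(RB_{\Psi}(\psi\,|\,x)\leq RB_{\Psi}(\psi_{0}\,|\,x)\,|\,x)$.

An ordering does not say where evidence against ends and evidence in favor
begins. For this, consider a \textit{verdict} $v(r,a)\in\{-1,0,1\}$, read as
evidence against $a$, no evidence either way, or evidence in favor of $a$. The
counterpart of (S$^{\ast}$), for each fixed $a$, is as follows.

\begin{quote}
(V) If the verdicts for the $r_{i}$ in (\ref{mix}) do not include both $1$ and
$-1$, then the verdict for $r$ is the nonzero verdict that occurs among them,
or is $0$ if there is none.
\end{quote}

\noindent The constant function $r=1$ corresponds to data whose probability
does not depend on $\psi$.\smallskip

\noindent\textbf{Theorem 6}. Suppose that $v$ satisfies (V), that $v(r\circ
T,a)=v(r,Ta)$ for all $T\in G$, and that $v(1,a)=0$. Then there is
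$s\in\{-1,0,1\}$ such that $v(r,a)=s\operatorname{sgn}(r(a)-1)$ for all $r$
and $a$.\smallskip

\noindent If data that are impossible under $a$ count as evidence against $a$,
then $s=1$. This is the principle of evidence, and the values with evidence in
their favor form the plausible region $\{\psi:RB_{\Psi}(\psi\,|\,x)>1\}$.

\section{Marginal parameters}

So far any nuisance parameters were integrated out before the method was
applied. Whether to do this, or to maximize over them or remove them in some
other way, is an old question; see Basu (1977) and Berger, Liseo and Wolpert
(1999). The method is now allowed to use the full posterior of $\theta$.

Let $\theta=(\psi,\omega)\in\Xi\times\Omega$, where $\Omega$ is a connected
open subset of $\mathbb{R}^{l}$ with $l\geq2$. Let $\Pi=\Pi_{\Psi}\times
\Pi_{\Omega}$, where $\Pi_{\Omega}$ has a smooth positive density. Prior
independence can often be arranged by a reparameterization that leaves $\psi$
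alone. For example, when $\Omega$ is a rectangle, the transformation of
Rosenblatt (1952) by conditional distribution functions does this whenever it
is smooth.

Define $\mathcal{R}_{\Theta}$ like $\mathcal{R}$, with $(\Theta,\Pi)$ in place
of $(\Xi,\Pi_{\Psi})$, and define $G_{\Omega}$ like $G$. A method now assigns
an ordering $\succeq_{r}$ of $\Xi$ to each $r\in\mathcal{R}_{\Theta}$.
Invariance is needed only for the maps $T(\psi,\omega)=(T_{1}\psi,T_{2}
\omega)$ with $T_{1}\in G$ and $T_{2}\in G_{\Omega}$. It says that
$a\succeq_{r\circ T}b$ if and only if $T_{1}a\succeq_{r}T_{1}b$. The relative
belief ratio of $\psi$ is
\[
\bar{r}(\psi)=\int_{\Omega}r(\psi,\omega)\,\Pi_{\Omega}(d\omega).
\]

\noindent\textbf{Theorem 7}. Such a method is invariant and satisfies
(S$^{\ast}$) if and only if there is $s\in\{-1,0,1\}$ such that $a\succeq
_{r}b$ is equivalent to $s\,\bar{r}(a)\geq s\,\bar{r}(b)$ for all $r,a$ and
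$b$.\smallskip

The results also apply to methods that use no prior. A \textit{pure likelihood
method} assigns an ordering of $\Xi$ to each nonzero bounded smooth likelihood
function, and assigns the same ordering to proportional likelihoods. In
(S$^{\ast}$), mixtures are then replaced by sums of likelihoods.\smallskip

\noindent\textbf{Corollary 8}. Suppose that a pure likelihood method satisfies
(S$^{\ast}$) and is invariant under smooth reparameterizations of $\psi$ and,
if present, of $\omega$.

(i) If $\Theta=\Xi$, then the method is the law of likelihood, its reverse, or
the method that ties all values.

(ii) If $\Theta=\Xi\times\Omega$, then the method ties all values of $\psi$
for all data.

\noindent Proof: Introduce any prior of the kind considered above, purely to
normalize the likelihoods. The method then satisfies the hypotheses of Theorem
5 or Theorem 7, and (i) follows. For (ii), take two different priors on
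$\Omega$. Choose a likelihood whose integrals over $\omega$ at $a$ and at $b$
agree under the first prior and differ under the second. Theorem 7 for the
first prior shows that $a$ and $b$ are tied. So $s=0$ in Theorem 7 for the
second prior. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Profile likelihood}

Ordering by profile likelihood is an invariant pure likelihood method, so it
must violate the sure-thing principle. To see this directly, let $w$ map
$\Omega$ smoothly onto $[0,1]$. Suppose that $x_{1}$ and $x_{2}$ have
probabilities $0.4w(\omega)$ and $0.4(1-w(\omega))$ when $\psi=a$, and each
has probability $0.3$ when $\psi=b$. After either outcome the profile
likelihood favors $a$, by $0.4$ to $0.3$. On learning that one of them
occurred it favors $b$, by $0.6$ to $0.4$. By Corollary 8, no informative
invariant method based on the likelihood function alone can restore
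(S$^{\ast}$). $\blacksquare$\smallskip

The restrictions on dimension can be exchanged for one more axiom. Suppose
that a method satisfies the axioms in every dimension, and that its
conclusions are unchanged when $\psi$ or $\omega$ is enlarged by a coordinate
that is a priori independent of the rest and absent from the likelihood.
Applying the theorems to the enlarged problem then gives the conclusions of
Theorems 1, 5, 6 and 7 for $k=1$ and $l=1$ as well.

\section{Conclusions}

Once invariance is required, the sure-thing principle determines the relative
belief estimate, the credible regions, the cut-off for evidence and the
treatment of nuisance parameters. For methods that obey the likelihood
principle, this gives a precise form to both halves of the claim about
Birnbaum's problem: with a prior there is one sensible solution, and for a
marginal parameter without a prior there is none.

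The axioms are imposed across all smooth experiments, so the theorems do not
constrain a procedure intended for a single model. They do not cover discrete
parameters or say how the prior should be chosen. Nor do they apply when an
application supplies its own loss or scale, as there is then no reason to
require (I).

\section*{Appendix}

In Lemmas A1 and A4, $O$ is a connected open subset of $\mathbb{R}^{k}$,
$k\geq2$, carrying a measure $P$ with a smooth positive density. The group
$G(O)$ consists of the $P$-preserving diffeomorphisms of $O$ that equal the
identity outside a compact set. A \textit{flat chart} is a positively oriented
system of local coordinates $z$ in which $P$ is Lebesgue measure. The first
lemma collects standard facts; compare Boothby (1969).\medskip

\noindent\textbf{Lemma A1}. (a) A smooth divergence-free vector field on an
open ball, possibly depending on time, agrees on any given compact subset with
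a divergence-free field that is compactly supported in the ball.

(b) If $u$ is smooth and $\nabla u(b)\neq0$, then there is a flat chart
centered at $b$ with $z_{1}=u-u(b)$.

(c) Let $p_{1},\ldots,p_{n}$ be distinct points of $O$, and likewise
$q_{1},\ldots,q_{n}$. Let $\phi_{i}$ be a local diffeomorphism taking $p_{i}$
to $q_{i}$ and preserving $P$ and orientation. Then some $T\in G(O)$ agrees
with $\phi_{i}$ near $p_{i}$ for every $i$.

\noindent Proof: (a) By the Poincar\'{e} lemma the field has components
$\sum_{j}\partial_{j}A_{ij}$ with $A$ antisymmetric. Multiply $A$ by a cut-off
function equal to 1 near the compact set.

(b) Complete $y_{1}=u-u(b)$ to positively oriented coordinates $y$ centered at
$b$, in which $P$ has density $w$, say. Replace $y_{k}$ by $\int_{0}^{y_{k}
}w(y_{1},\ldots,y_{k-1},t)\,dt$.

(c) By (b) every point has a flat chart. Cutting off constant fields there, a
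point can be moved to any nearby point by a member of $G(O)$ with small
support. Since $O$ minus a finite set is connected, a point can be moved to
any unoccupied position while finitely many others stay fixed. Moving the
$p_{i}$ one at a time, first to auxiliary positions and then to the $q_{i}$,
reduces the claim to the case $p_{i}=q_{i}$.

It remains to realize, with arbitrarily small support, one map $\phi$ that
fixes the origin of a flat chart. The maps $z\mapsto\phi(tz)/t$ join $\phi$ to
its derivative at 0, which lies in the connected group $SL_{k}(\mathbb{R})$.
So the identity is joined to $\phi$ by a smooth path of volume-preserving
embeddings of a small ball, all fixing 0. The velocity field of this path is
defined and divergence-free on a fixed smaller ball. Cut it off by (a) and
take its flow. $\blacksquare$\medskip

In particular, if $\nabla u(c)\neq0$, then some $T\in G(O)$ fixes $c$, is the
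identity near any other given point, and satisfies $\nabla(u\circ
T)(c)=-\nabla u(c)$. To get it, apply (c) to the half-turn in the $(z_{1}
,z_{2})$ plane of the chart in (b). We say that $T$ \textit{reverses the
gradient} at $c$.

For the next two lemmas put
\[
\beta=(8,\ldots,8),\qquad Q=[-12k,12k]^{k},\qquad Q^{+}=[-12k-1,12k+1]^{k},
\]
let $Z_{j}$ be the slab $\{z:|z_{j}|\leq2\}$, and let $\Vert\cdot\Vert$ be the
$C^{1}$ norm on $Q^{+}$. Lemma A2 uses the classical device of a generating
function.\medskip

\noindent\textbf{Lemma A2}. There is $c_{0}>0$, depending only on $k$, with
the following property. Let $h$ be smooth, supported in $Q$, and zero on
$Z_{j}$ and at $\beta$, with $\Vert h\Vert\leq c_{0}$. Then there is a
volume-preserving diffeomorphism $T$ of $\mathbb{R}^{k}$ that fixes $\beta$,
is the identity on $Z_{j}$ and outside $Q^{+}$, and satisfies $(Tz)_{j}
=z_{j}+h(z)$ for $z\in Q$.

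\noindent Proof: By symmetry take $j=1$, and let $e_{1},e_{2}$ be the first
two coordinate vectors. For $c_{0}\leq1/2$ the map $z\mapsto z+h(z)e_{1}$ is a
diffeomorphism. Its inverse has the form $y\mapsto y+g(y)e_{1}$, where $g$ has
the same zeros as $h$ and $|\partial_{1}g|\leq2c_{0}$. Fix a smooth $\zeta$
equal to 1 on $[-12k,12k]$ and supported in $(-12k-1,12k+1)$. Put
\[
W(y)=\zeta(y_{2})\int_{8}^{y_{2}}g(y_{1},t,y_{3},\ldots,y_{k})\,dt.
\]
Then $W$ vanishes on $Z_{1}$ and outside $Q^{+}$, and $|\partial_{1}
\partial_{2}W|\leq1/2$ if $c_{0}$ is small enough. Each of the maps
\[
\Phi_{1}(y)=y+\partial_{2}W(y)\,e_{1},\qquad\Phi_{2}(y)=y+\partial
_{1}W(y)\,e_{2}
\]
changes one coordinate monotonically. Both are therefore diffeomorphisms, with
the same Jacobian $1+\partial_{1}\partial_{2}W$, and so $T=\Phi_{2}\circ
\Phi_{1}^{-1}$ preserves volume. Both are the identity on $Z_{1}$ and outside
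$Q^{+}$. Both fix $\beta$, because $g(\beta)=0$ and $W=0$ on $\{y_{2}=8\}$.
Finally $\partial_{2}W=g$ when $|y_{2}|\leq12k$, so $\Phi_{1}^{-1}
(z)=z+h(z)e_{1}$ on $Q$, and $\Phi_{2}$ leaves the first coordinate alone.
$\blacksquare$\medskip

The next lemma is the central step. Averages of rearrangements, and the
approximation of rearrangements by diffeomorphisms, are studied in $L^{p}$ by
Ryff (1965) and Brenier and Gangbo (2003). What is needed here is an exact
identity, with finitely many terms and two marked points.\medskip

\noindent\textbf{Lemma A3}. Let $\mathcal{C}$ be a set of triples $(u,a,b)$,
with $u$ smooth on $\Xi$ and $a\neq b$. Suppose that $\mathcal{C}$ is convex
in $u$ for fixed $a$ and $b$, and that $(u,a,b)\in\mathcal{C}$ implies
$(u\circ T,T^{-1}a,T^{-1}b)\in\mathcal{C}$ for all $T\in G$. If $\mathcal{C}$
contains a triple with $u(a)=u(b)$ and $\nabla u(b)\neq0$, then it contains
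both $(g,a^{\prime},b^{\prime})$ and $(g,b^{\prime},a^{\prime})$ for some
$g,a^{\prime}$ and $b^{\prime}$.

\noindent Proof: Nothing changes if one constant is subtracted from all the
functions in $\mathcal{C}$, or if all are divided by one positive constant. So
assume $u(a)=u(b)=0$. If $\nabla u(a)\neq0$, average $u$ with $u\circ T$,
where $T$ reverses the gradient at $a$ and is the identity near $b$. So assume
also that $\nabla u(a)=0$. Let $\epsilon>0$. Below, $C$ denotes constants
depending only on $k$ and on fixed cut-off functions.\smallskip

\textit{Step 1: a normal form.} Identify part of $\Xi$ with a ball $B$
centered at 0 by a flat chart. Fix an index $j$, a sign $\pm$, and a point
$p\in B\setminus\{0\}$ with $p_{j}=0$. By Lemma A1(b), a rotation and Lemma
A1(c), $\mathcal{C}$ contains a triple $(u_{0},p,0)$ with $u_{0}(z)=\pm z_{j}$
near 0, $u_{0}(p)=0$ and $\nabla u_{0}(p)=0$.

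Take a divergence-free field that equals $-\beta$ near 0 and is supported in a
small closed ball excluding $p$. Compose $u_{0}$ with its flow at time $\rho$.
For small $\rho>0$ this gives $(u_{\rho},p,\rho\beta)\in\mathcal{C}$, where
$u_{\rho}=\pm(z_{j}-8\rho)$ on $\rho Q^{+}$ and $u_{\rho}=u_{0}$ on $p+\rho
Q^{+}$.

Now divide both the coordinates and the functions by $\rho$, using one $\rho$
for all $2k$ choices of index and sign. In the new chart the prior is a
constant multiple of Lebesgue measure. Put $q=p/\rho$. The function $z\mapsto
u_{0}(p+\rho z)/\rho$ has norm $O(\rho)$. So for small enough $\rho$ the chart
contains $Q^{+}+[0,1]q$, and there is a triple $(w,q,\beta)\in\mathcal{C}$
with
\begin{equation}
w=\pm(z_{j}-8)\text{ on }Q^{+},\qquad q_{j}=0,\qquad w(q)=0,\qquad\Vert
w(q+\cdot)\Vert\leq\epsilon. \label{normal}
\end{equation}

\textit{Step 2: a nearly constant average of steep functions.} Let
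$\sigma:\mathbb{R}\rightarrow\lbrack0,1]$ be smooth, with $\sigma(0)=1$ and
$\sigma=0$ outside $(-2,2)$. The field $\sigma(z_{j})q$ is divergence-free
because $q_{j}=0$. By Lemma A1(a), some $T\in G$ equals the shear $z\mapsto
z+\sigma(z_{j})q$ on $Q^{+}$. It takes 0 to $q$ and fixes $\beta$. Hence
$(w\circ T,0,\beta)\in\mathcal{C}$. The function $w\circ T$ vanishes at 0 and
equals $w$ on $Q^{+}\setminus Z_{j}$.

For $0<\tau<1/2$ choose such a function $\sigma_{\tau}$ equal to 1 on $[-1,1]$
and to 0 outside $[-1-\tau,1+\tau]$. Its translates by $t\in\lbrack-1/2,1/2]$
are also allowed. Fix a smooth probability density $\kappa$ supported in this
interval and consider, for $z\in Q^{+}$,
\begin{equation}
\int w(z+\sigma_{\tau}(z_{j}-t)q)\,\kappa(t)\,dt=\int w(z+\sigma_{\tau
}(y)q)\,\kappa(z_{j}-y)\,dy. \label{smooth}
\end{equation}
The integrand on the right has norm bounded uniformly in $y$ and $\tau$, and
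$\sigma_{\tau}$ differs from the indicator of $[-1,1]$ on a set of length at
most $2\tau$. So, as $\tau\rightarrow0$, (\ref{smooth}) converges in norm to
\[
\chi(z_{j})\,w(z+q)+(1-\chi(z_{j}))\,w(z),\qquad\text{where }\chi(t)=\int
_{-1}^{1}\kappa(t-y)\,dy.
\]
For fixed $\tau$, the left side of (\ref{smooth}) is a limit in norm of finite
convex combinations over $t$. Choose $\tau$ small and then such a combination.
By (\ref{normal}) this gives $(F_{j}^{\pm},0,\beta)\in\mathcal{C}$ with
$F_{j}^{\pm}(0)=0$ and
\begin{equation}
F_{j}^{\pm}=\pm(z_{j}-8)\text{ on }Q^{+}\setminus Z_{j},\qquad\Vert F_{j}
^{\pm}\mp(1-\chi(z_{j}))(z_{j}-8)\Vert\leq C\epsilon. \label{steep}
\end{equation}
Let $F$ be the average of these $2k$ functions. The main terms cancel in
pairs, so $\Vert F\Vert\leq C\epsilon$. Also $F(0)=F(\beta)=0$.\smallskip

\textit{Step 3: a symmetric target.} Let $D$ be the closed ball of radius
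$8\sqrt{k}$ about $\beta/2$, which lies in the interior of $Q$. Fix a plane
containing the direction $\beta$. Let $S$ rotate the sphere of radius $t$
about $\beta/2$, parallel to this plane, through an angle that depends
smoothly on $t$, is a half-turn for $t\leq7\sqrt{k}$, and is zero for
$t\geq8\sqrt{k}$. Then $S\in G$, and $S$ exchanges 0 and $\beta$, as these
points are at distance $4\sqrt{k}$ from the center.

Fix a smooth $\zeta_{0}$ equal to 1 on $[-5/2,5/2]^{k}$ and supported within
distance $3\sqrt{k}$ of 0. Put
\[
g_{\ast}=\zeta_{0}F+(\zeta_{0}F)\circ S.
\]
The two terms have disjoint supports, both in the ball on which $S$ is a
half-turn. Therefore $g_{\ast}\circ S=g_{\ast}$, $g_{\ast}=F$ on
$[-5/2,5/2]^{k}$, $g_{\ast}(\beta)=F(0)=0$ and $\Vert g_{\ast}\Vert\leq
C\epsilon$.\smallskip

\textit{Step 4: reaching the target exactly.} Fix a smooth $\zeta_{1}$ equal
to 1 on $D$ and supported in $Q$, and put $h=\zeta_{1}(g_{\ast}-F)$. Fix a
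smooth $\nu$ equal to 1 on $[-2,2]$ and supported in $[-5/2,5/2]$, and put
\[
h_{j}(z)=h(z)\,\nu(z_{1})\cdots\nu(z_{j-1})\,(1-\nu(z_{j})).
\]
Since $h$ vanishes on $[-5/2,5/2]^{k}$, we have $\sum_{j}h_{j}=h$. Each
$h_{j}$ vanishes on $Z_{j}$ and at $\beta$, and $\Vert h_{j}\Vert\leq
C\epsilon$. Take $\epsilon$ small enough that Lemma A2 applies to $\pm kh_{j}
$, and let $T_{j}^{\pm}\in G$ be the resulting map. It fixes 0 and $\beta$, is
the identity on $Z_{j}$, and maps $Q^{+}\setminus Z_{j}$ onto itself. By
(\ref{steep}),
\[
F_{j}^{\pm}\circ T_{j}^{\pm}=F_{j}^{\pm}+kh_{j}\quad\text{on }Q.
\]
Let $g$ be the average of the $2k$ functions $F_{j}^{\pm}\circ T_{j}^{\pm}$.
Then $(g,0,\beta)\in\mathcal{C}$ and $g=F+h=g_{\ast}$ on $D$. As $S$ preserves
$D$ and is the identity outside it, $g\circ S=g$ on all of $\Xi$. Applying $S$
gives $(g,\beta,0)\in\mathcal{C}$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 1 and Corollary 4}: Let $\mathcal{C}$
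consist of the triples $(r,a,b)$ with $r$ in the convex hull of $\{r^{\prime
}:a\succ_{r^{\prime}}b\}$. It is convex in $r$ and, by (I), invariant under
$G$. Under (S), every triple in $\mathcal{C}$ has $a\succ_{r}b$. Under the
hypothesis of Corollary 4, in every such triple $a$ has smaller posterior risk
than $b$ for all large $n$. In either case $\mathcal{C}$ cannot contain both
$(r,a,b)$ and $(r,b,a)$. Apply Lemma A3 to $\mathcal{C}$, and also to
$\mathcal{C}$ with its two points interchanged. This shows that
\begin{equation}
(r,a,b)\in\mathcal{C}\text{ and }r(a)=r(b)\quad\text{imply}\quad\nabla
r(a)=\nabla r(b)=0. \label{crit}
\end{equation}

Suppose that neither sign works. Then there are $a\succ_{r_{1}}b$ with
$r_{1}(a)>r_{1}(b)$, and $a^{\prime}\succ_{r_{2}}b^{\prime}$ with
$r_{2}(a^{\prime})<r_{2}(b^{\prime})$. A smooth path from $b$ to $a$ has a
segment along which $r_{1}$ passes from $r_{1}(b)$ to $r_{1}(a)$ through
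values strictly between them. By the mean value theorem there is a point $c$
with $r_{1}(b)<r_{1}(c)<r_{1}(a)$ and $\nabla r_{1}(c)\neq0$. As the ordering
is complete and transitive, either $a\succ_{r_{1}}c$ or $c\succ_{r_{1}}b$.
Replacing $b$ or $a$ by $c$, we may assume that $c\in\{a,b\}$. By (I) and
Lemma A1(c) we may also assume that $(a^{\prime},b^{\prime})=(a,b)$.

Choose $t\in(0,1)$ so that $tr_{1}+(1-t)r_{2}$ takes equal values at $a$ and
$b$. By (\ref{crit}), $t\nabla r_{1}(c)+(1-t)\nabla r_{2}(c)=0$. The same
argument applies with $r_{1}\circ T$ in place of $r_{1}$, where $T$ fixes $a$
and $b$ and reverses the gradient at $c$. It gives $-t\nabla r_{1}
(c)+(1-t)\nabla r_{2}(c)=0$. Hence $\nabla r_{1}(c)=0$, a contradiction. The
statement about strict inequality follows from (\ref{crit}). $\blacksquare
$\medskip

Two more lemmas are needed for Theorems 6 and 7. Call a compactly supported
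smooth function $g$ on $O$ \textit{odd} if $g\circ T=-g$ for some $T\in G(O)$.
The use of a Diophantine translation below follows Meisters (1971), who showed
that translation-invariant linear forms on test functions are automatically
continuous.\medskip

\noindent\textbf{Lemma A4}. A compactly supported smooth $g$ on $O$ with $\int
g\,dP=0$ is a finite sum of odd functions. Suppose, more generally, that $g$
is smooth and compactly supported on $\Xi\times O$, with zero integral over
$O$ for each $\psi$. Then the summands can be taken smooth and compactly
supported on $\Xi\times O$, with maps $T$ that do not depend on $\psi$.

\noindent Proof: Write $u\equiv u^{\prime}$ when $u-u^{\prime}$ is a finite
sum of odd functions. Let $\phi$ embed a neighborhood of the support of $u$
into $O$, preserving $P$ and orientation and having no fixed point. We claim
that $u\equiv u\circ\phi^{-1}$. For each point $p$ of the support, Lemma A1(c)
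gives $T$ equal to $\phi$ on a neighborhood $V$ of $p$ and equal to $\phi
^{-1}$ on $\phi(V)$. If $u$ is supported in $V$, then composition with $T$
exchanges $u$ and $u\circ\phi^{-1}$, so their difference is odd. A partition
of unity proves the claim.

Take a flat chart and rescale it so that it contains $[-10,10]^{k}$. By a
partition of unity and the claim, we may assume that $g$ is supported in
$(0,1)^{k}$. Let $u^{\#}=\sum_{n\in\mathbb{Z}^{k}}u(\cdot+n)$ denote the
periodization of $u$. Fix a smooth $\chi$ supported in $[-1,1]^{k}$ with
$\chi^{\#}=1$. For $u$ supported in $[-3,3]^{k}$, the claim applied to
translations gives
\begin{equation}
u=\sum_{n}\chi(\cdot-n)\,u\equiv\sum_{n}\chi\,u(\cdot+n)=\chi\,u^{\#}.
\label{period}
\end{equation}
For almost every $\alpha\in(0,1)^{k}$ there is $c>0$ such that $|e^{2\pi
in\cdot\alpha}-1|\geq c|n|^{-k-1}$ for all $n\neq0$. Fix such an $\alpha$. The
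Fourier coefficients of $g^{\#}$ decay faster than any power, and the constant
term is zero. Dividing the others by $e^{2\pi in\cdot\alpha}-1$ gives a real
smooth periodic $w$ with $w(\cdot+\alpha)-w=g^{\#}$. Put $u=(\chi
w)(\cdot+\alpha)-\chi w$. Then $u\equiv0$ and $u^{\#}=g^{\#}$, so
(\ref{period}) gives $g\equiv u\equiv0$.

When $g$ depends on $\psi$, one choice of the partitions and maps serves for
all $\psi$, since the supports lie in fixed compact sets. Each operation is
linear and preserves joint smoothness and compact support. $\blacksquare
$\medskip

The last lemma holds, with the same proof, for $\mathcal{R}$ and for
$\mathcal{R}_{\Theta}$.\medskip

\noindent\textbf{Lemma A5}. (a) Let $v:\mathcal{R}\rightarrow\{-1,0,1\}$
satisfy (V) and $v(1)=0$. Then there is a linear space $N$ of functions such
that $v(r)=v(r^{\prime})$ whenever $r-r^{\prime}\in N$. It contains every
bounded smooth $g$ such that $g\circ T=-g$ for some prior-preserving
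diffeomorphism $T$ under which $v$ is invariant.

(b) Let $d(r)=\int r\,d\xi$, where $\xi$ is a finite signed measure. Every
$r\in\mathcal{R}$ is a finite or countable mixture of compactly supported
members of $\mathcal{R}$, at each of which $d$ takes the value $d(r)$.

\noindent Proof: (a) For bounded smooth $g$ with prior mean zero, put
$v^{\prime}(g)=v(1+\epsilon g)$, where $\epsilon>0$ is such that $1+\epsilon
g\geq0$. Mixing with 1 shows that this does not depend on $\epsilon$. In
particular $v(r)=v^{\prime}(r-1)$. Since 1 is the midpoint of $1\pm\epsilon
g$, (V) gives $v^{\prime}(-g)=-v^{\prime}(g)$. Let $N=\{g:v^{\prime}(g)=0\}$.
For $g\in N$, (V) applied to the midpoint of $1+\epsilon g$ and $1+\epsilon h$
gives $v^{\prime}(g+h)=v^{\prime}(h)$. So $N$ is a linear space with the first
property. If $g\circ T=-g$, then $v^{\prime}(g)=v^{\prime}(-g)=-v^{\prime}(g)$
and so $g\in N$.

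(b) A partition of unity writes $r$ as a mixture $\sum t_{i}r_{i}$ of
compactly supported functions. Put $c_{i}=d(r_{i})-d(r)$. As $r$ is bounded,
$\sum t_{i}c_{i}$ converges absolutely, and its sum is 0. Keep the terms with
$c_{i}=0$. If there are others, put $E=\sum_{c_{i}>0}t_{i}c_{i}=\sum_{c_{j}
<0}t_{j}|c_{j}|$. Then
\[
\sum_{c_{i}\neq0}t_{i}r_{i}=\sum_{c_{i}>0}\sum_{c_{j}<0}\frac{t_{i}t_{j}}
{E}\,(|c_{j}|r_{i}+c_{i}r_{j}),
\]
and $d$ takes the value $d(r)$ at each summand on the right once it is
normalized to have mean 1. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 6}: Fix $a$ and apply Lemma A5(a) to
$v(\cdot,a)$, which is invariant under the members of $G$ that fix $a$. We
show that $N$ contains every compactly supported smooth $g$ with prior mean
zero and $g(a)=0$.

If $g$ vanishes near $a$, this follows from Lemma A4 with $O=\Xi
\setminus\{a\}$. If $\nabla g(a)\neq0$, take a flat chart at $a$ with
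$z_{1}=g$, and take $T\in G$ equal near $a$ to the half-turn in the
$(z_{1},z_{2})$ plane. For a radial cut-off $\zeta$ with small support and
equal to 1 near $a$, the function $z_{1}\zeta$ changes sign under $T$, while
$g-z_{1}\zeta$ has mean zero and vanishes near $a$. So $g\in N$. Any other $g$
is a sum of two functions of this last kind.

It follows that there is a function $V$ on $[0,\infty)$ with $v(r,a)=V(r(a))$
for all compactly supported $r\in\mathcal{R}$. By (V) and Lemma A5(b) with
$d(r)=r(a)$, the same formula holds for every $r\in\mathcal{R}$. In particular
$V(1)=0$. Mixing with the constant 1 shows that $V$ is constant on
$(1,\infty)$ and constant on $[0,1)$. Since 1 is a mixture of a number above
it and a number below it, the two constants are opposite or both zero. Thus
$V(y)=s\operatorname{sgn}(y-1)$. By invariance and Lemma A1(c), $s$ does not
depend on $a$. $\blacksquare$\medskip

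\noindent\textbf{Proof of Theorem 7}: The stated orderings satisfy the axioms,
because $r\mapsto\bar{r}$ preserves mixtures and $\overline{r\circ T}=\bar
{r}\circ T_{1}$. For the converse, fix a compactly supported smooth
$\gamma\geq0$ on $\Omega$ with $\int\gamma\,d\Pi_{\Omega}=1$. Assign to each
$u\in\mathcal{R}$ the ordering that the method gives to $u(\psi)\gamma
(\omega)$. This is an ordering method satisfying (I) and (S$^{\ast}$). By
Theorem 5 it orders $\Xi$ by $s\,u$ for some $s\in\{-1,0,1\}$.

Fix $a\neq b$. For $r\in\mathcal{R}_{\Theta}$ let $v(r)$ be $1$, $0$ or $-1$
according as $a\succ_{r}b$, $a\sim_{r}b$ or $b\succ_{r}a$. Then $v$ satisfies
(V) and is invariant under $G_{\Omega}$. Also $v(1)=0$, because some member of
$G$ exchanges $a$ and $b$.

If $r$ has compact support, then $r(\psi,\omega)-\bar{r}(\psi)\gamma(\omega)$
is smooth and compactly supported, and it has zero integral over $\Omega$ for
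each $\psi$. By Lemma A4 with $O=\Omega$, it lies in the space $N$ of Lemma
A5(a). Therefore
\[
v(r)=v(\bar{r}\gamma)=s\operatorname{sgn}(\bar{r}(a)-\bar{r}(b)).
\]
By (V) and Lemma A5(b) with $d(r)=\bar{r}(a)-\bar{r}(b)$, the first and last
terms are equal for every $r\in\mathcal{R}_{\Theta}$. $\blacksquare$

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, D. (1977). On the elimination of nuisance parameters. \textit{J. Amer.
Statist. Assoc.} 72.

Bauer, M., Bruveris, M. and Michor, P. W. (2016). Uniqueness of the
Fisher--Rao metric on the space of smooth densities. \textit{Bull. London
Math. Soc.} 48.

Berger, J. O., Liseo, B. and Wolpert, R. L. (1999). Integrated likelihood
methods for eliminating nuisance parameters. \textit{Statist. Sci.} 14.

Bernardo, J. M. (2005). Intrinsic credible regions: an objective Bayesian
approach to interval estimation. \textit{Test} 14.

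Birnbaum, A. (1962). On the foundations of statistical inference. \textit{J.
Amer. Statist. Assoc.} 57.

Boothby, W. M. (1969). Transitivity of the automorphisms of certain geometric
structures. \textit{Trans. Amer. Math. Soc.} 137.

Brand, M. (2018). Risk-averse estimation, an axiomatic approach to inference,
and Wallace-Freeman without MML. arXiv:1806.10736.

Brenier, Y. and Gangbo, W. (2003). $L^{p}$ approximation of maps by
diffeomorphisms. \textit{Calc. Var. Partial Differential Equations} 16.

Crupi, V., Chater, N. and Tentori, K. (2013). New axioms for probability and
likelihood ratio measures. \textit{British J. Philos. Sci.} 64.

Druilhet, P. and Marin, J.-M. (2007). Invariant HPD credible sets and MAP
estimators. \textit{Bayesian Anal.} 2.

Evans, M. (2015). \textit{Measuring Statistical Evidence Using Relative
Belief}. CRC Press.

Evans, M., Guttman, I. and Swartz, T. (2006). Optimality and computations for
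relative surprise inferences. \textit{Canad. J. Statist.} 34.

Evans, M. and Jang, G. H. (2024). Relative belief inferences from decision
theory. arXiv preprint, June 2024.

Evans, M. and Zheng, S. (2026). Confidence, statistical evidence and relative
belief with applications to a problem in particle physics. arXiv:2606.10256.

Gilboa, I. and Schmeidler, D. (2003). A derivation of expected utility
maximization in the context of a game. \textit{Games Econom. Behav.} 44.

Gneiting, T. (2011). Making and evaluating point forecasts. \textit{J. Amer.
Statist. Assoc.} 106.

Hacking, I. (1965). \textit{Logic of Statistical Inference}. Cambridge
University Press.

Heinrich, C. (2014). The mode functional is not elicitable.
\textit{Biometrika} 101.

Jermyn, I. H. (2005). Invariant Bayesian estimation on manifolds. \textit{Ann.
Statist.} 33.

Meisters, G. H. (1971). Translation-invariant linear forms and a formula for
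the Dirac measure. \textit{J. Funct. Anal.} 8.

Milne, P. (1996). $\log[P(h/eb)/P(h/b)]$ is the one true measure of
confirmation. \textit{Philos. Sci.} 63.

Robert, C. P. (1996). Intrinsic losses. \textit{Theory and Decision} 40.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \textit{Ann.
Math. Statist.} 23.

Royall, R. (1997). \textit{Statistical Evidence: A Likelihood Paradigm}.
Chapman and Hall.

Ryff, J. V. (1965). Orbits of $L^{1}$-functions under doubly stochastic
transformations. \textit{Trans. Amer. Math. Soc.} 117.

Savage, L. J. (1954). \textit{The Foundations of Statistics}. Wiley.

Tr\'{e}sor, R., van de Laar, T. and de Vries, B. (2026). Reformulation
invariance and the axiomatic foundations of inference. arXiv:2606.21551.

Young, H. P. (1975). Social choice scoring functions. \textit{SIAM J. Appl.
Math.} 28.

}

\end{document}
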